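\documentclass[preprint,10pt,3p]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{A short proof of the Beik--Benzi eigenvalue bounds for an augmented Lagrangian-based preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Beik and Benzi introduced a two-parameter preconditioner for block three-by-three systems of Stokes-Darcy type, in which the two leading diagonal blocks are symmetric positive definite, the coupling between them is skew-symmetric, and the constraint block has full row rank. They showed that the exactly preconditioned matrix has real, positive eigenvalues, and bounded them from both sides. We derive their theorem from one scalar identity, with no quadratic equation to solve and no separate treatment of the kernel of the constraint block. The same argument sharpens both bounds.
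\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

Consider a real linear system of order $n+m+p$ with the block structure
\begin{equation}\label{sys}
\mathcal{A}u=
\begin{bmatrix} A_{11}&A_{12}&0\\ A_{21}&A_{22}&B^T\\ 0&B&0\end{bmatrix}
\begin{bmatrix}u_1\\u_2\\u_3\end{bmatrix}=b .
\end{equation}
We assume throughout that $A_{11}\in\mathbb{R}^{n\times n}$ and $A_{22}\in\mathbb{R}^{m\times m}$ are symmetric positive definite (SPD), that $A_{21}=-A_{12}^T$, and that $B\in\mathbb{R}^{p\times m}$ has rank $p$. Finite element models of coupled Stokes-Darcy flow lead to such systems; preconditioners for them are studied in \cite{BB2022,Cai,Chid}.

In \cite{BB2023}, Beik and Benzi choose an SPD matrix $Q$ and parameters $\alpha\ge\gamma>0$, and pass to an equivalent system with the augmented matrix
\begin{equation}\label{aug}
\bar{\mathcal{A}}=
\begin{bmatrix} A_{11}&A_{12}&0\\ A_{21}&A_{22}+\gamma B^TQ^{-1}B&B^T\\ 0&B&0\end{bmatrix},
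\end{equation}
which they precondition by
\begin{equation}\label{pre}
\mathcal{P}_{\gamma,\alpha}=
\begin{bmatrix} A_{11}&A_{12}&0\\ 0&A_{22}+\gamma B^TQ^{-1}B&(1-\gamma\alpha^{-1})B^T\\ 0&B&-\alpha^{-1}Q\end{bmatrix}.
\end{equation}
To state their result, let
\[
C:=A_{12}^TA_{11}^{-1}A_{12},\qquad
M:=\lambda_{\max}(A_{22})+\lambda_{\max}(C),\qquad
\tau:=\frac{\lambda_{\max}(C)}{\lambda_{\min}(A_{22})}.
\]
According to \cite[Theorem 2.1]{BB2023}, every eigenvalue $\lambda$ of $\mathcal{P}_{\gamma,\alpha}^{-1}\bar{\mathcal{A}}$ is real and positive, and
\begin{equation}\label{old}
\frac{\xi^2\alpha\lambda_{\min}(Q)}{\lambda_{\max}(Q)\bigl(M\lambda_{\min}(Q)+2\alpha\|B\|_2^2\bigr)}\le\lambda<2+\tau,
\end{equation}
where $\xi:=\inf\{\|By\|_2 : y\notin\mathrm{Ker}(B),\ \|y\|_2=1\}$. (A minimum is written in \cite{BB2023}; see Remark~\ref{rm1}.) Their proof splits according to whether the middle block of the eigenvector lies in $\mathrm{Ker}(B)$. If it does not, the other two blocks are eliminated to obtain a quadratic equation for $\lambda$. The discriminant is then shown to be nonnegative, and each root is estimated from the quadratic formula.

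In this note we keep the last block of the eigenvector and use $1/(\lambda-1)$ as the unknown. Evaluating one inner product in two ways shows that $\lambda$ is a quotient of two nonnegative numbers. The upper bound can be read off from this quotient, and the lower bound takes one more chain of inequalities. Both bounds improve on \eqref{old}, and the restriction $\alpha\ge\gamma$ is not needed.

The proof invokes no earlier result, but its devices are known ones. The first block is eliminated as in \cite{BB2023}. The row operation that removes $\gamma$ comes from the block factorization used in that paper to implement $\mathcal{P}_{\gamma,\alpha}$. Combining two block equations by conjugation and taking imaginary parts is a standard way to study saddle point spectra; see Benzi and Simoncini \cite{BS} and, for a recent instance, Greif, Liesen and Ramme \cite[Theorem 2.4]{GLR}. The reason it succeeds here goes back to Bramble and Pasciak \cite{BP}. For $\gamma=\alpha$, eliminating the first block leaves a preconditioner of their type, and the quantity $c+d$ below is their quadratic form, which in our setting may be only semidefinite. Finally, reaching the smallest singular value of $B$ through a shifted, definite diagonal block follows Rusten and Winther \cite{RW}.

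Section~\ref{sec2} contains the proof. Section~\ref{sec3} compares the bounds with a spectrum known in closed form, and section~\ref{sec4} gives a brief summary.

\medskip
\noindent\textbf{Notations.} The extreme eigenvalues of a symmetric matrix $X$ are $\lambda_{\min}(X)$ and $\lambda_{\max}(X)$, and $X\preccurlyeq Y$ means that $Y-X$ is positive semidefinite. Vectors may be complex, $y^*$ is the conjugate transpose of $y$, and $(x;y;z)$ is obtained by stacking $x$, $y$ and $z$. We write $\beta:=\lambda_{\min}(BB^T)^{1/2}>0$ for the smallest singular value of $B$, so that $\|B^Tz\|_2\ge\beta\|z\|_2$ for all $z$.

\section{Main results}\label{sec2}

We prove the theorem of Beik and Benzi in the following stronger form.

\begin{theorem}\label{thm}
Suppose that $A_{11}$, $A_{22}$ and $Q$ are SPD, $A_{21}=-A_{12}^T$, $B$ has full row rank, and $\alpha,\gamma>0$. Then $\mathcal{P}_{\gamma,\alpha}$ is nonsingular, and every eigenvalue $\lambda$ of $\mathcal{P}_{\gamma,\alpha}^{-1}\bar{\mathcal{A}}$ is real and satisfies
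\begin{equation}\label{new}
\frac{1}{2+\varepsilon}\le\lambda\le1+\tau,
\qquad\text{where}\quad
\varepsilon:=\frac{M\lambda_{\max}(Q)}{\alpha\beta^2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\bar{\mathcal{A}}u=\lambda\mathcal{P}_{\gamma,\alpha}u$ with $u=(x;y;z)\ne0$. Since $\lambda=1$ satisfies \eqref{new}, we may put $\nu:=1/(\lambda-1)$ and write
\[
\mathcal{P}_{\gamma,\alpha}u=\nu(\bar{\mathcal{A}}-\mathcal{P}_{\gamma,\alpha})u
=\nu\,\bigl(0;\ A_{21}x+\gamma\alpha^{-1}B^Tz;\ \alpha^{-1}Qz\bigr).
\]
The first block row gives $x=-A_{11}^{-1}A_{12}y$, so $A_{21}x=Cy$ and $(y;z)\neq0$. After $\gamma B^TQ^{-1}$ times the third row is subtracted from the second, these two rows read
\begin{equation}\label{red}
B^Tz=(\nu C-A_{22})y,\qquad By=(1+\nu)\alpha^{-1}Qz .
\end{equation}
Introduce the nonnegative numbers $a:=y^*A_{22}y$, $c:=y^*Cy$ and $d:=\alpha^{-1}z^*Qz$. By \eqref{red}, the equality $y^*(B^Tz)=(By)^*z$ becomes
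\begin{equation}\label{key}
\nu c-\bar\nu d=a+d>0 .
\end{equation}
(A nonzero null vector of $\mathcal{P}_{\gamma,\alpha}$ would give \eqref{key} with $\nu=0$, so there is none.) In particular $c+d>0$, while the imaginary part of \eqref{key} is $(c+d)\operatorname{Im}\nu=0$. Hence $\nu$ is real and
\begin{equation}\label{quot}
\lambda=1+\frac{c-d}{a+d}=\frac{a+c}{a+d}.
\end{equation}
As $c\le\tau a$, this yields $0\le\lambda\le1+\tau$.

For the lower bound we may assume $\lambda<1$, so that $d>0$. The matrix $H:=(1-\lambda)A_{22}+C$ satisfies $0\preccurlyeq H\preccurlyeq MI$, and thus $H^2\preccurlyeq MH$. We have $y^*Hy=\lambda d$ by \eqref{quot} and $Hy=(\lambda-1)B^Tz$ by \eqref{red}. Therefore
\[
M\lambda d\ \ge\ \|Hy\|_2^2\ =\ (1-\lambda)^2\|B^Tz\|_2^2\ \ge\ (1-\lambda)^2\frac{\alpha\beta^2}{\lambda_{\max}(Q)}\,d .
\]
Cancelling $d$ gives $\varepsilon\lambda\ge(1-\lambda)^2\ge1-2\lambda$, that is, $\lambda\ge1/(2+\varepsilon)$.
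\end{proof}

Theorem~\ref{thm} contains \eqref{old}. Indeed, $1+\tau<2+\tau$. Taking $y$ to be a right singular vector for $\beta$ shows that $\xi\le\beta\le\|B\|_2$, so the left-hand side of \eqref{old} is
\[
\frac{\alpha\xi^2}{M\lambda_{\max}(Q)+2\alpha\|B\|_2^2\,\lambda_{\max}(Q)/\lambda_{\min}(Q)}
\le\frac{\alpha\beta^2}{M\lambda_{\max}(Q)+2\alpha\beta^2}=\frac1{2+\varepsilon}.
\]

\begin{remark}\label{rm1}
If $p=m$, then $\xi=\beta$. If $p<m$, there are unit vectors outside $\mathrm{Ker}(B)$ arbitrarily close to it. The infimum $\xi$ is then zero and is not attained, and the lower bound in \eqref{old} reduces to $\lambda\ge0$. It is natural to read $\xi$ as $\beta$ instead. The estimate $\|By\|_2\ge\xi\|y\|_2$ used in \cite{BB2023} does not then hold for all $y\notin\mathrm{Ker}(B)$, but the comparison above shows that \eqref{old} is true under this reading as well. Our proof avoids the issue because it estimates $B^Tz$, and $B^T$ is injective.
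\end{remark}

\begin{remark}\label{rm2}
For $\lambda<1$ the proof gives $(1-\lambda)^2\le\varepsilon\lambda\le\varepsilon$. Under the hypotheses of Theorem~\ref{thm}, every eigenvalue therefore also satisfies $\lambda\ge1-\sqrt{\varepsilon}$. For fixed $\mathcal{A}$ and $Q$, the eigenvalues below $1$ thus lie within $O(\alpha^{-1/2})$ of $1$ as $\alpha\to\infty$.
\end{remark}

\section{An example}\label{sec3}

Take $n=m=2$, $p=1$, $A_{11}=A_{12}=A_{22}=I$, $B=[\,0\ \ 1\,]$ and $Q=1$. Then $C=I$, $\tau=1$, $\xi=0$ and $\varepsilon=2/\alpha$. Equations \eqref{red} become
\[
(\nu-1)y_1=0,\qquad z=(\nu-1)y_2,\qquad \alpha y_2=(1+\nu)z,
\]
and have a nonzero solution exactly when $\nu=1$ or $\nu^2=1+\alpha$. The eigenvalues of $\mathcal{P}_{\gamma,\alpha}^{-1}\bar{\mathcal{A}}$ other than $1$ are therefore
\[
2\qquad\text{and}\qquad 1\pm\frac{1}{\sqrt{1+\alpha}} .
\]
Here \eqref{old} gives the interval $[0,3)$, and \eqref{new} gives $[\alpha/(2\alpha+2),\,2]$. Thus the upper bound in Theorem~\ref{thm} is attained for every $\alpha$, and the order $\alpha^{-1/2}$ in Remark~\ref{rm2} cannot be improved in general.

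\section{Conclusions}\label{sec4}

We have obtained the eigenvalue theorem of \cite{BB2023} from the identity \eqref{key}. Under the original hypotheses, the argument lowers the upper bound by one and gives a lower bound that stays positive when $B$ has a nontrivial kernel. Like the original theorem, these results concern the exactly applied preconditioner and do not cover its inexact variants.

\end{document}
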